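# ON THE ERROR RATES OF THOMPSON SAMPLING AND OF OCBA ALGORITHMS MODIFIED FOR CUMULATIVE REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how the initial sample size $n_0$ and the prior of a regret-oriented selection procedure affect its probability of false selection (PFS) after $t$ samples. We consider $k$ normal designs with known variances, a unique best design and a fixed $n_0$. For Thompson Sampling, we determine the PFS and the expected opportunity cost up to a factor $1+o(1)$. Under flat priors, the PFS is equivalent to $t^{-1}\exp(-\delta\sqrt{2n_0\log t}-n_0\delta^2/2)$, where $\delta$ is the standardized top gap. Under proper normal priors, $n_0$ drops out, the second-order term has order $(\log t)^{2/3}$, and the prefactor oscillates. For the two optimal computing budget allocation (OCBA) algorithms that Li and Gao modified for cumulative regret, the PFS decays more slowly than any power of $t$. For the second of them, with distinct means and a common variance, the logarithm of the PFS is equivalent to $-2\sqrt{k(k-1)n_0\log t}$.

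## 1 INTRODUCTION

Simulation is often the only practical way to compare the designs of a complex system, and each replication is costly. Ranking and selection procedures therefore choose sequentially which design to sample, and finally report the design with the largest sample mean. They are judged by the probability of false selection (PFS) and the expected opportunity cost (EOC). When samples come from a system in operation, each use of an inferior design causes a loss, and the cumulative regret (CR) matters as well.

Li and Gao (2021) studied the three criteria together. They thinned two sequential algorithms based on the optimal computing budget allocation (OCBA) rules of Chen et al. (2000) and Glynn and Juneja (2004), in the manner of the $\epsilon$-greedy rule (Auer et al. 2002). The resulting algorithms, OCBA-1-UM and OCBA-2-UM, aim at the logarithmic regret of Lai and Robbins (1985). Their experiments suggest that these algorithms and Thompson Sampling (Thompson 1933) all have polynomially decaying PFS, with a slight advantage for OCBA. The initial sample size appears in none of their rates. We ask whether these procedures do forget how they were started.

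It is known that small regret limits the decay of the PFS (Bubeck et al. 2011; Lattimore and Szepesvári 2020, Chapter 33; Zhong et al. 2023). The closest work is Fan and Glynn (2021). They showed that regret-optimal algorithms for normal designs spend a constant fraction of $t$ samples on inferior designs with probability $t^{-1+o(1)}$, and traced this to underestimation of the best design. At that precision, the initial sample size, the prior and the gaps are all invisible. Fan and Glynn (2022) and Han (2026) describe the typical behavior of Thompson Sampling. Honda and Takemura (2014) showed that its regret depends on the prior when variances are unknown.

For unmodified OCBA, Wu and Zhou (2018) showed that a fixed initial sample size gives at best a polynomial PFS when variances are estimated. They used events on which poor initial estimates freeze all designs but one, and we borrow this idea. Goldberger (2026) and Li and Wan (2026) give further limits on attaining the optimal static rate. These results do not cover the modified algorithms.

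Our contributions, all for normal outputs with known variances, are the following.

- For Thompson Sampling with flat or normal priors, we give asymptotic equivalents of the PFS, the EOC and the tail probability studied by Fan and Glynn.
- We show that OCBA-1-UM and OCBA-2-UM have subpolynomial PFS and expected CR of order $t^{1-o(1)}$.
- For OCBA-2-UM with distinct means, we show that $-\log\mathrm{PFS}$ has order $\sqrt{\log t}$, and we find the exact constant for a common variance.

Section 2 describes the algorithms and criteria. Section 3 states the results, Section 4 applies them to an example, and Section 5 concludes. The theorems are proved in the appendices.

## 2 PROBLEM STATEMENT

### 2.1 Notation

There are $k\ge2$ designs. Design $i$ has outputs distributed as $N(\theta_i,\lambda_i^2)$ with known $\lambda_i>0$, and all outputs are independent. The best design $b=\arg\max_i\theta_i$ is unique. Other means may tie unless stated otherwise. Each design first receives a fixed number $n_0\ge1$ of replications. One design is then sampled in each iteration $t=1,2,\dots$

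| Symbol | Meaning |
|---|---|
| $a$ | second largest mean, $\max_{i\ne b}\theta_i$ |
| $\Delta,\ \delta$ | $\Delta=\theta_b-a$ and $\delta=\Delta/\lambda_b$ |
| $\bar X_{i,n}$ | average of the first $n$ outputs of design $i$ |
| $I_t$ | design sampled in iteration $t$ |
| $N_{i,t}$ | replications of design $i$ after iteration $t$, including the first $n_0$ |
| $\bar b_t$ | the leader, i.e., the design with the largest sample mean after iteration $t$ |
| $T_t$ | number of iterations $s\le t$ with $I_s\ne b$ |

### 2.2 Algorithm Description

**Thompson Sampling.** Design $i$ has the prior $N(\mu_i,\lambda_i^2/\nu_i)$, where $\nu_i=0$ denotes the flat prior. If $N_{i,t-1}=n$, its index in iteration $t$ is the posterior draw
$$\frac{\nu_i\mu_i+n\bar X_{i,n}}{n+\nu_i}+\frac{\lambda_i\,\xi_{i,t}}{\sqrt{n+\nu_i}},$$
where the $\xi_{i,t}$ are independent standard normal variables. The design with the largest index is sampled.

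**OCBA-1-UM and OCBA-2-UM.** These algorithms keep auxiliary counts $\tilde N_i$, initially $n_0$, with total $m=\sum_i\tilde N_i$. At the start of iteration $t$, let $\ell$ be the leader and let $d_i$ be its sample mean minus that of design $i$. Put
$$h=m\,\frac{\sum_{i\ne\ell}d_i/\mathscr K_i}{\sum_{i\ne\ell}\tilde N_id_i},\qquad \mathscr K_i=\frac{d_i^2+\lambda_i^2}{2\lambda_\ell^2}+\log\frac{\lambda_\ell}{\lambda_i}-\frac12\ \ge\ \frac{d_i^2}{2\lambda_\ell^2}.\tag{1}$$

- With probability $\min\{h/t,1\}$, take an *OCBA step*: sample the design chosen by an OCBA rule and add one to its auxiliary count.
- Otherwise, take a *greedy step*: sample $\ell$ and leave the auxiliary counts unchanged.

The rule of OCBA-1-UM picks the design furthest below its plug-in target under the ratios of Chen et al. (2000). The rule of OCBA-2-UM picks $\ell$ if
$$\tilde N_\ell^2/\lambda_\ell^2<\sum_{i\ne\ell}\tilde N_i^2/\lambda_i^2,\tag{2}$$
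and otherwise picks the $i\ne\ell$ that minimizes $S_i=d_i^2/(\lambda_i^2/\tilde N_i+\lambda_\ell^2/\tilde N_\ell)$.

Li and Gao (2021) print a maximum in this last rule and omit the factor 2 in the plug-in $\mathscr K_i$. We correct both as in Li and Gao (2023). Their counter starts at $t=0$, where $h/t$ is undefined. Our constants refer to a counter that starts at 1.

### 2.3 Performance Criteria

The three criteria are
$$\mathrm{PFS}_t=\mathbb P(\bar b_t\ne b),\qquad \mathrm{EOC}_t=\mathbb E[\theta_b-\theta_{\bar b_t}],\qquad \mathrm{CR}_t=\sum_{s\le t}\mathbb E[\theta_b-\theta_{I_s}].$$
We write $p_t\sim q_t$ if $p_t/q_t\to1$.

## 3 MAIN RESULTS

We first define the function that governs Thompson Sampling.

**Definition 1** Let $\nu=\nu_b$ and $\eta=(\mu_b-a)/\lambda_b$.

- If $\nu=0$, let
$$\psi(t)=\frac1t\exp\Big\{-\delta\sqrt{2n_0\log t}-\frac{n_0\delta^2}{2}\Big\}.$$
- If $\nu>0$, let $v_t=(2\nu^2\delta^{-2}\log t)^{1/3}$ and
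$$\psi(t)=\frac{\Theta(v_t)}t\exp\Big\{-\frac{3\delta^2}{2\nu}v_t^2-\delta(\delta+\eta)v_t\Big\},$$
where
$$\Theta(v)=\sum_{j\in\mathbb Z}e^{-Q(j-v)},\qquad Q(s)=\frac{3\delta^2}{8\nu}s^2+\frac{\delta(\delta-2\eta)}4s+\frac{\nu\delta(12\eta-\delta)}8.$$

The function $\Theta$ is positive and has period one. By Poisson summation, it is not constant.

**Theorem 1** Thompson Sampling satisfies:

- $\mathrm{PFS}_t\sim\psi(t)$.
- $\mathrm{EOC}_t\sim\Delta\,\psi(t)$.
- $\mathbb P(T_t\ge\beta t)\sim\psi(t)/\beta$ for every fixed $\beta\in(0,1)$.

The non-best designs enter only through $a$. Their number, variances and priors do not affect even the constant factor. Under a flat prior, each extra initial replication lowers the PFS by an unbounded factor. A proper normal prior on the best design, however it is centered, eventually does better than a flat prior with any fixed $n_0$. The oscillation arises because the best design then typically stalls after about $v_t$ replications, and this count must be an integer.

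In both cases $t\,\mathrm{PFS}_t\to0$ and $\sum_t\mathrm{PFS}_t<\infty$. With flat priors, a common variance and $n_0=1$, Thompson Sampling attains the Lai–Robbins bound (Korda et al. 2013). Hence optimal regret does not force a PFS of order $1/t$.

We turn to the OCBA algorithms. Let $\rho=\min_i\lambda_i^2/\max_i\lambda_i^2$ and
$$\kappa_+=kn_0\min_{\ell\ne b}\sum_{i\ne\ell}\frac{\lambda_\ell^2}{\lambda_i^2},\qquad \kappa_-=\begin{cases}k(k-1)n_0,&\rho=1,\\ \rho kn_0,&\rho<1.\end{cases}$$

**Theorem 2** For OCBA-1-UM and OCBA-2-UM, each of $\mathrm{PFS}_t$, $\mathrm{EOC}_t$ and $\mathrm{CR}_t/t$ is at least $\exp\{-(2+o(1))\sqrt{\kappa_+\log t}\}$.

**Theorem 3** Suppose that the means are distinct. OCBA-2-UM satisfies:

- Each of $\mathrm{PFS}_t$, $\mathrm{EOC}_t$ and $\mathrm{CR}_t/t$ is at most $\exp\{-(2-o(1))\sqrt{\kappa_-\log t}\}$.
- If the variances are equal, then
$$\log\mathrm{PFS}_t\sim\log\mathrm{EOC}_t\sim\log(\mathrm{CR}_t/t)\sim-2\sqrt{k(k-1)n_0\log t}.$$

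The last rate depends only on $k$ and $n_0$. Increasing the lead of the best design does not improve it.

Theorems 3 and 4 of Li and Gao (2021) compare the PFS with a power of $t$ through the relation $t^{-1}\log(p_t/q_t)\to0$. That relation holds between any two subexponential sequences, so it does not identify a power, and Theorem 2 shows that no power is correct. Theorem 2 also shows that their logarithmic regret formula fails in expectation. It does not contradict an almost sure statement about the realized regret.

## 4 THE SLIPPAGE EXAMPLE

The experiment of Li and Gao (2021) has means $(2,1,1,1,1)$, unit variances, $n_0=2$ and flat priors. For Thompson Sampling, Theorem 1 gives
$$\mathrm{PFS}_t\sim\mathrm{EOC}_t\sim t^{-1}e^{-2\sqrt{\log t}-1}.$$
For both OCBA algorithms, Theorem 2 gives $\mathrm{PFS}_t\ge\exp\{-(2+o(1))\sqrt{40\log t}\}$. The ordering seen in the experiment is therefore eventually reversed. This is an asymptotic conclusion: with the $o(1)$ ignored, the two expressions cross only when $\log t$ is about 110.

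The example also shows that Theorem 3 can fail when means tie.

**Proposition 1** If $k\ge3$ and all non-best means equal $a$, then OCBA-2-UM has $\mathrm{PFS}_t\ge(\log t)^{-C}$ for some constant $C$ and all large $t$.

*Proof.* Let $R=2\sqrt{\log\log t}$. By the law of the iterated logarithm, with probability tending to one, $|\bar X_{i,n}-a|\le\lambda_iR/\sqrt n$ for all $i\ne b$ and $n\le n_0+t$. Since $N_i\ge\tilde N_i$, it follows that $S_j\le2R^2$ whenever $j$ and the leader are non-best. Independently, $\bar X_{b,n_0}\le a-C'R$ has probability at least a negative power of $\log t$. For a large constant $C'$, design $b$ then never leads and always has $S_b>2R^2$, so it is never sampled again. ∎

## 5 CONCLUSIONS

The start of these procedures remains visible in their error rates. Thompson Sampling retains its initial sample size under a flat prior, and retains the prior of the best design under a proper normal one. For OCBA-2-UM with distinct means and a common variance, $k$ and $n_0$ alone determine the leading rate. We have not obtained an upper bound for OCBA-1-UM, or the exact constant for OCBA-2-UM with general unequal variances.

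## A PROOF OF THEOREM 1

In both appendices, $t$ is large and $L=\log t$. The constants $c,C>0$ depend neither on $t$ nor on the outputs, and may change between lines. All outputs are generated in advance, and $\mathcal D$ is their $\sigma$-field. Counts range over $n\ge n_0$.

Let $\bar\Phi$ be the standard normal tail. We use Mills' ratio and the standard bounds, valid for $x\ge0$,
$$\bar\Phi(y+x)\le\bar\Phi(y)e^{-yx-x^2/2},\qquad \bar\Phi(y-x)\le\bar\Phi(y)e^{x(1+\max\{y,0\})}.\tag{3}$$
Define $z_x$ by $\bar\Phi(z_x)=1/x$. Then $z_t^2=2L-\log L+O(1)$.

### A.1 Preliminary Estimates

Given $\mathcal D$, the index of design $i$ at count $n$ exceeds $y$ with probability
$$p_{i,n}(y)=\bar\Phi(Z_{i,n}(y)),\qquad Z_{i,n}(y)=\frac{\nu_i(y-\mu_i)+n(y-\bar X_{i,n})}{\lambda_i\sqrt{n+\nu_i}}.$$
The variable $W_{i,n}=\sqrt n(\theta_i-\bar X_{i,n})/\lambda_i$ is standard normal, and $Z_{b,n}(a)\ge z$ is equivalent to
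$$W_{b,n}\ge y_n(z):=\frac{z\sqrt{n+\nu}+\nu\eta+n\delta}{\sqrt n}.$$
For large $z$, we have $y_n(z)\ge z$ for all $n$. Put
$$\Psi(x)=\sum_n\mathbb P\big(p_{b,n}(a)\le1/x\big)=\sum_n\bar\Phi(y_n(z_x)).$$

**Lemma 1** $\Psi(t)\sim\psi(t)$.

*Proof.* Write $z=z_t$. If $\nu=0$, then $y_n=z+\delta\sqrt n$, and by (3) the term $n=n_0$ dominates the sum. Mills' ratio and $z=\sqrt{2L}+o(1)$ give the claim.

Let $\nu>0$ and
$$f(n)=\frac{y_n^2-z^2}2=\frac{\nu z^2}{2n}+z\sqrt{n+\nu}\Big(\delta+\frac{\nu\eta}n\Big)+\frac{(\nu\eta+n\delta)^2}{2n}.$$
Then $\bar\Phi(y_n)\le e^{-f(n)}/t$, with asymptotic equality when $y_n/z\to1$. Let $v=(\nu z/\delta)^{2/3}$ and
$$f_0(x)=\frac{\nu z^2}{2x}+\delta z\sqrt x=\frac{\delta^2v^2}\nu\Big(\frac v{2x}+\sqrt{\frac xv}\Big).$$
This function is minimized at $v$, and $f(x)\ge f_0(x)-Cz/\sqrt x\ge f_0(x)-C\sqrt{f_0(x)}$ for $x\ge1$.

Outside $[v/2,2v]$, we have $f_0(n)\ge(1+c)f_0(v)$ and $f_0(n)\ge\delta z\sqrt n$. These $n$ contribute at most $e^{-(1+c/2)f_0(v)}$ to $\sum_ne^{-f(n)}$, which is negligible.

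On $[v/2,2v]$, we have $f_0''\ge c$ and $(f-f_0)''=O(1/v)$. Also $f'(v)=O(1)$, so $f(v+s)\ge f(v)-C|s|+cs^2$ on this interval. For bounded $s$, substituting $z=\delta v^{3/2}/\nu$ and expanding gives
$$f(v+s)=\frac{3\delta^2}{2\nu}v^2+\delta(\delta+\eta)v+Q(s)+o(1).$$
The quadratic lower bound allows us to sum this expansion over $s\in\mathbb Z-v$. Since $v^2-v_t^2\to0$, the claim follows. ∎

By Definition 1, $\psi(t)\ge t^{-1}e^{-CL^{2/3}}$ and $\psi(t/u)\sim u\psi(t)$ for fixed $u>0$. Potter's bound for regularly varying functions (Bingham et al. 1987, Theorem 1.5.6) then gives
$$\Psi(t/u)\le Cu^2\psi(t),\qquad 1\le u\le L^{13}.\tag{4}$$

Set
$$\varepsilon=L^{-3},\quad K=\lfloor\sqrt L\rfloor,\quad n_1=\lceil L^8\rceil,\quad p_n^\pm=p_{b,n}(a\pm\varepsilon),\quad E_n=\{p_n^+\le L^{12}/t\}.$$
The next lemma shows that a long stall occurs at a single small count.

**Lemma 2**

(a) $\sum_{n>K}\mathbb P(E_n)+\sum_{j<n\le K}\mathbb P(E_j\cap E_n)=o(\psi(t))$.

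(b) For fixed $u,\beta>0$,
$$\sum_{n\le K}\mathbb P(tp_n^\pm\le u)\sim u\psi(t),\qquad \sum_{n\le K}\mathbb Ee^{-\beta tp_n^\pm}\sim\psi(t)/\beta.$$

*Proof.* Let $t'=t/L^{13}$, so that $z_{t'}\ge\sqrt L$. For $n>K$, the event $E_n$ implies $W_{b,n}\ge z_{t'}+\delta\sqrt n/2$. By (3),
$$\sum_{n>K}\mathbb P(E_n)\le t^{-1}e^{-cL^{3/4}}=o(\psi(t)).$$

For $n\le K$, we have $|Z_{b,n}(a\pm\varepsilon)-Z_{b,n}(a)|\le L^{-2}$, so $E_n$ implies $W_{b,n}\ge y_n(z_{t'})$. For $j<n\le K$, let $y=\min\{y_j(z_{t'}),y_n(z_{t'})\}\ge\sqrt L$. The average of $W_{b,j}$ and $W_{b,n}$ has variance $(1+\sqrt{j/n})/2\le1-1/(4K)$. Hence
$$\mathbb P(E_j\cap E_n)\le\bar\Phi\big(y+y/(8K)\big)\le\Psi(t')e^{-\sqrt L/8}.$$
With (4), this proves (a).

By (3), shifting $z_{t/u}$ by $L^{-2}$ changes its normal tail by a factor $1+o(1)$. Thus Lemma 1 and (a) give
$$H_t(u):=\psi(t)^{-1}\sum_{n\le K}\mathbb P(tp_n^\pm\le u)\to u.$$
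Monotonicity and (4) give $H_t(u)\le C(1+u^2)$ for $u\le L^2$. The second sum in (b) equals $\psi(t)\int_0^\infty\beta e^{-\beta u}H_t(u)\,du$, to which the range $u>L^2$ contributes at most $Ke^{-\beta L^2}$. Dominated convergence finishes the proof. ∎

Call an iteration *$y$-low* if all $k$ indices are at most $y$. Let $B_{i,n}(y)$ count the $y$-low iterations that begin with design $i$ at count $n$. Fix a design $b'$ with mean $a$, and put $U(y)=\sum_n(1/p_{b',n}(y)-1)$. Part (a) below is the waiting-time argument of Agrawal and Goyal (2013).

**Lemma 3**

(a) $\mathbb P(B_{i,n}(y)\ge j\mid\mathcal D)\le(1-p_{i,n}(y))^j$. In particular, the conditional expected number of $y$-low iterations is at most $U(y)$.

(b) Almost surely, $U(a-x)\to0$ as $x\to\infty$, and $U(a-\varepsilon)\le L^C$ for all large $t$.

*Proof.* Consider the iterations in which design $i$ has count $n$ and all other indices are at most $y$. In each of them, the index of $i$ exceeds $y$ with conditional probability $p_{i,n}(y)$, and then $i$ is sampled. This proves (a).

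By the Borel–Cantelli lemma, there is an almost surely finite $\Lambda$ such that
$$Z_{b',n}(a-x)\le\Lambda+2\sqrt{\log n}-x\sqrt n/\lambda_{b'}\qquad\text{for all }n\text{ and }x\ge0.$$
Dominated convergence gives the first claim of (b). For $x=\varepsilon$, the terms of $U$ with $n<n_1$ are eventually at most $L^C$ each. The others have a vanishing sum, because $\varepsilon\sqrt n\ge n^{1/8}$ for $n\ge n_1$. ∎

Let $G$ be the event that $|W_{i,n}|\le3\sqrt L$ and $|\xi_{i,s}|\le3\sqrt L$ for all $i$, $n\le n_0+t$ and $s\le t$. Then $\mathbb P(G^c)=O(t^{-3})$. On $G$, up to iteration $t$, any design with count at least $n_1$ has its sample mean and index within $\varepsilon$ of its mean.

### A.2 The Lower Bound

We prove that
$$\mathbb P(N_{b,t}\le K,\ \bar b_t\ne b)\ge(1-o(1))\psi(t).\tag{5}$$
Fix $A>0$ and let $R=L^{1/8}$. For $n\le K$, let $F_n$ be the event that

- $tp_n^-\le A$,
- no $E_j$ with $j\le K$ and $j\ne n$ occurs, and
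- $\bar X_{b,j}<a-R$ for $n_0\le j\le n$.

The first condition implies $E_n$, so the $F_n$ are disjoint. They depend only on the outputs of $b$.

The first condition also gives $\bar X_{b,n}\le a-cL^{1/4}$. The differences $\bar X_{b,j}-\bar X_{b,n}$, $j\le n$, are jointly independent of $\bar X_{b,n}$, and are bounded by $2\sup_j|\bar X_{b,j}-\theta_b|<\infty$. So the third condition has conditional probability $1-o(1)$ given the first, uniformly in $n$. Lemma 2 now yields
$$\sum_n\mathbb P(F_n)\sim A\psi(t),\qquad \sum_n\mathbb E[e^{-tp_n^-};F_n]\sim(1-e^{-A})\psi(t).\tag{6}$$

Condition on outputs of $b$ that lie in $F_n$. With probability $(1-p_n^-)^t=e^{-tp_n^-}-o(1)$, we have $\xi_{b,s}\le Z_{b,n}(a-\varepsilon)$ for all $s\le t$. In that case $b$ can be sampled at count $n$ only in an $(a-\varepsilon)$-low iteration.

Such an iteration is either $(a-R)$-low, or has the index of $b$ above $a-R$. We have $Z_{b,n}(a-R)\ge z_{t/A}-O(L^{3/8})\ge\sqrt L$. So, given the past and that the iteration is $(a-\varepsilon)$-low, the second possibility has probability at most $t^{-1/2}$. By Lemma 3, the probability that either possibility ever occurs is at most
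$$\mathbb E\min\{1,\ U(a-R)+t^{-1/2}U(a-\varepsilon)\}=o(1).$$
This bound is uniform, since $U$ does not involve the outputs of $b$.

Finally, $\inf_j\bar X_{b',j}\ge a-R$ with probability $1-o(1)$. Therefore $N_{b,t}\le n$ and $\bar b_t\ne b$ with conditional probability at least $e^{-tp_n^-}-o(1)$. Using (6) and letting $A\to\infty$ proves (5).

Applying (5) at iteration $\lceil\beta t\rceil+K$ gives $\mathbb P(T_t\ge\beta t)\ge(1/\beta-o(1))\psi(t)$.

### A.3 The Upper Bound for Long Stalls

Write $B_n=B_{b,n}(a+\varepsilon)$. On $G$, a non-best design with count at least $n_1$ is sampled only in $(a+\varepsilon)$-low iterations, and these cease once $b$ has count $n_1$. Hence
$$T_t\le kn_1+\sum_{n<n_1}B_n.$$
Outside $E_n$, Lemma 3 gives $\mathbb P(B_n\ge t/L^{10}\mid\mathcal D)\le e^{-L^2}$. By Lemma 2(a), apart from probability $o(\psi(t))$, at most one $E_n$ occurs, it has $n\le K$, and the remaining terms of the sum total $o(t)$. Thus, for $0<\beta'<\beta$,
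$$\{T_t\ge\beta t\}\subset\bigcup_{n\le K}\{B_n\ge\beta't\}\quad\text{up to probability }o(\psi(t)).\tag{7}$$
The union has probability at most $\sum_{n\le K}\mathbb Ee^{-\beta'tp_n^+}\sim\psi(t)/\beta'$. Letting $\beta'\uparrow\beta$ proves the third statement of Theorem 1.

### A.4 Errors without a Long Stall

A rarely sampled design could still lead at iteration $t$. We show that, for fixed $\beta\in(0,1)$,
$$\mathbb P(T_t<\beta t,\ \bar b_t\ne b)=O(t^{-1-c}).\tag{8}$$
Together with (5) and Section A.3, this gives $\mathrm{PFS}_t\sim\psi(t)$ on letting $\beta\uparrow1$.

Let $t_0=\lceil\beta t\rceil+n_1$. On $G\cap\{T_t<\beta t\}$, we have $N_{b,t_0}\ge n_1$, so the index and sample mean of $b$ stay within $\varepsilon$ of $\theta_b$ after $t_0$. For a large constant $C_0$, a non-best design with count at least $C_0L$ has index and sample mean below $\theta_b-\Delta/2$ on $G$.

Let $x$ be the vector of non-best counts. Between $t_0$ and $t$, it therefore makes at most $CL$ jumps, each in a coordinate below $C_0L$. A false selection requires the final state to be *misleading*, meaning that $x_i<C_0L$ and $\bar X_{i,x_i}\ge\theta_b-\varepsilon$ for some $i\ne b$.

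*Comparison with a homogeneous chain.* Condition on the history up to $t_0$ and on outputs that satisfy the bounds in $G$. Consider the Markov chain for $x$ obtained by fixing the index of $b$ at $\theta_b+\varepsilon$.

On $G$, an actual step without a jump requires all non-best indices to be at most $\theta_b+\varepsilon$. This is exactly the condition for the chain to stay. An actual jump in coordinate $i$ requires the index of $i$ to be the largest non-best index and to be at least $\theta_b-\varepsilon$. By conditioning on the other indices, we see that its probability exceeds that of the same jump of the chain by at most the factor
$$\frac{p_{i,x_i}(\theta_b-\varepsilon)}{p_{i,x_i}(\theta_b+\varepsilon)}\le e^{C\varepsilon L}.$$
Here we used (3), $x_i<C_0L$ and $Z_{i,x_i}(\theta_b+\varepsilon)\le C\sqrt L$. Since $\varepsilon L^2\to0$, each relevant trajectory occurs together with $G$ with at most twice its probability under the chain.

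*Timing.* Let $q(x)$ be the probability that the chain leaves $x$ in one step. Then $q(x)\ge p_{i,x_i}(\theta_b+\varepsilon)$ for every $i\ne b$, so $q(x)\ge c$ at misleading states. Given the successive states $x^0,x^1,\dots$, the holding times are independent and geometric. Fix $r\le CL$ with $x^r$ misleading.

If $q(x^j)\ge L^4/t$ for all $j\le r$, the probability of being at $x^r$ after $t-t_0$ steps is at most
$$(r+1)\exp\{-(L^4/t)\lfloor(t-t_0)/(r+1)\rfloor\}\le e^{-L^2}.$$

Otherwise, $q(x^j)<L^4/t$ for some $j<r$. Every point probability of the entrance time to $x^r$ is then below $L^4/t$. Summing over entrance times bounds the probability of being at $x^r$ by $L^4/(tq(x^r))\le CL^4/t$.

*Rarity of the outputs.* The second case requires an event $\mathcal H\in\mathcal D$: for some $i\ne b$ and $j\le n<C_0L$,
$$Z_{i,j}(\theta_b+\varepsilon)\ge\sqrt L\quad\text{and}\quad\bar X_{i,n}\ge\theta_b-\varepsilon.$$
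Since $Z_{i,j}(\theta_b+\varepsilon)\le|W_{i,j}|+C\sqrt j$, either $|W_{i,j}|\ge\sqrt L/2$ or $n\ge j\ge cL$. In the latter case $|W_{i,n}|\ge c\sqrt L$. A union bound gives $\mathbb P(\mathcal H)\le t^{-c}$.

Summing over $r$ bounds the left side of (8) by $CL^5t^{-1-c}+CLe^{-L^2}+\mathbb P(G^c)$. This proves (8).

### A.5 The Opportunity Cost

It remains to show that $\mathbb P(\theta_{\bar b_t}<a)=o(\psi(t))$. Let $F=\{\min_{n\le K}tp_n^+\le A\}$, so that $\mathbb P(F)\le(A+o(1))\psi(t)$. By (7) and (8) with $\beta=1/2$ and $\beta'=1/3$,
$$\mathbb P(F^c,\ \bar b_t\ne b)\le e^{-A/6}\sum_{n\le K}\mathbb Ee^{-tp_n^+/6}+o(\psi(t))=(6e^{-A/6}+o(1))\psi(t).$$

For fixed $M\ge n_0$, let $\mathcal Q_M$ be the event that

- for each $i\ne b$, we have $\xi_{i,s}>\max_{n\le M}Z_{i,n}(\theta_b+1)$ for more than $kn_1$ values $s\le t$, and
- $\bar X_{i,n}<\bar X_{b',n'}$ whenever $\theta_i<a$ and $n,n'>M$.

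This event is independent of $F$. By the law of large numbers, $\lim_M\limsup_t\mathbb P(\mathcal Q_M^c)=0$.

On $G$, at most $kn_1$ iterations have an index above $\theta_b+1$, because each of them samples a design with count below $n_1$. So on $G\cap\mathcal Q_M$ every non-best count exceeds $M$, and $\theta_{\bar b_t}\ge a$. Hence
$$\limsup_t\frac{\mathbb P(\theta_{\bar b_t}<a)}{\psi(t)}\le6e^{-A/6}+A\limsup_t\mathbb P(\mathcal Q_M^c).$$
Let $M\to\infty$ and then $A\to\infty$. ∎

## B PROOFS OF THEOREMS 2 AND 3

### B.1 Proof of Theorem 2

Let $\ell\ne b$ attain the minimum in $\kappa_+$, and put $\sigma=\sum_{i\ne\ell}\lambda_i^{-2}$. Choose $D_0$ with $\mathbb P(\inf_n\bar X_{\ell,n}\ge\theta_\ell-D_0)\ge1/2$. Intersect this event with
$$\bar X_{i,n_0}\le\theta_\ell-D_0-M\quad\text{for all }i\ne\ell.$$
As $M\to\infty$, the intersection has probability $\exp\{-(1+o(1))n_0\sigma M^2/2\}$.

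On the intersection, until the first OCBA step, $\ell$ leads and all $d_i\ge M$. By (1), $h\le\bar h:=2k\lambda_\ell^2/M^2$ during this time. So the first $t$ iterations are all greedy with conditional probability at least
$$\prod_{s\le t}(1-\bar h/s)=e^{-(1+o(1))\bar hL}.$$
With $M^4=4k\lambda_\ell^2L/(n_0\sigma)$, the two exponents add up to $-(2+o(1))\sqrt{\kappa_+L}$. On the resulting event, $\ell$ is sampled $t$ times and then selected. This gives all three bounds. ∎

### B.2 Two Pathwise Lemmas

Assume that the means are distinct, and let $g=\min_{i\ne j}|\theta_i-\theta_j|$. Define
$$J_i=\sup_n\frac{n}{2\lambda_i^2}\Big(|\bar X_{i,n}-\theta_i|-\frac g8\Big)_+^2,\qquad J=L^{1/4}+\sum_iJ_i.$$
The $J_i$ are independent, and
$$\mathbb P(J_i>u)\le\sum_n2\bar\Phi\Big(\sqrt{2u}+\frac{g\sqrt n}{8\lambda_i}\Big)\le Ce^{-u}.\tag{9}$$

Let $C_1=\max\{n_0+1,\ 128\max_i\lambda_i^2/g^2\}$. Call design $i$ *accurate* once $N_i\ge C_1J$. Its sample mean then stays within $g/4$ of $\theta_i$, so accurate designs are correctly ordered. Since $N_i\ge\tilde N_i$, whenever the leader is accurate we have
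$$d_i\le C+\lambda_i\sqrt{2J_i/\tilde N_i},\qquad i\ne\ell.\tag{10}$$

**Lemma 4** For OCBA-2-UM, there is a constant $C_2>kn_0$ such that:

(a) At most $CJ$ iterations begin with an inaccurate leader.

(b) Once $m\ge C_2J$, all $\tilde N_i\ge C_1J$, the leader is $b$, and $h\le C$.

*Proof.* (a) At most $k\lceil C_1J\rceil$ such iterations sample the leader. The others are OCBA steps in which (2) fails, so that $m\le C\tilde N_\ell\le CJ$. Each of these raises $m$ by one.

(b) Suppose that $\tilde N_i<C_1J$ at some time. Suppose also that an earlier OCBA step sampled a non-leader $j$ with $\tilde N_j\ge XJ$, where $X\ge C_1$ is a large constant. Since (2) failed, $\tilde N_\ell\ge\sqrt\rho XJ$. Thus $j$ and $\ell$ were accurate and different from $i$, so $d_j\ge g/2$ and $S_j\ge cXJ$. On the other hand, (10) gives $S_i\le\tilde N_id_i^2/\lambda_i^2\le CJ$. For large $X$, this contradicts the choice of $j$.

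Up to that time, a design with auxiliary count at least $XJ$ can therefore receive an OCBA step only as the leader. It is then the accurate design with the largest true mean. The identity of this design changes at most $k$ times.

Consider a period in which it is fixed, and let $V\ge XJ+1$ bound all auxiliary counts at the start. The other counts remain at most $V$, and by (2) its own count remains at most $CV$. Iterating over the periods gives $m\le CJ$. Taking $C_2$ larger than this constant proves the first two claims.

When $m$ first reaches $C_2J$, we have $\tilde N_b\le C\sum_{i\ne b}\tilde N_i$, and (2) preserves a bound of this form. Since all $d_i\ge g/2$ from then on, (1) gives $h\le C$. ∎

**Lemma 5** Whenever the leader is accurate,
$$h\ge r_m:=\frac{\max\{\kappa_-,\rho m\}}{(\sqrt J+C\sqrt m)^2}.$$

*Proof.* All sums are over $i\ne\ell$. Let $Y=\sum\tilde N_id_i^2/(2\lambda_i^2)$. By (10) and Minkowski's inequality, $\sqrt Y\le\sqrt J+C\sqrt m$. By (1),
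$$h\ge\frac m{\max_{i\ne\ell}\tilde N_i\mathscr K_i}\ge\frac{\rho m}{Y+Cm}.$$
As $m\ge kn_0$, this suffices when $\rho<1$.

For $\rho=1$, we must also show that $hY\ge k(k-1)n_0$. Let $m'=\sum\tilde N_i\le m-n_0$. Two applications of the Cauchy–Schwarz inequality give
$$hY=m\,\frac{(\sum1/d_i)(\sum\tilde N_id_i^2)}{\sum\tilde N_id_i}\ge\frac m{m'}\Big(\sum\frac1{d_i}\Big)\Big(\sum\tilde N_id_i\Big)\ge\Big(1+\frac{n_0}{m'}\Big)\Big(\sum\sqrt{\tilde N_i}\Big)^2.$$
Write $s=\sum\sqrt{\tilde N_i/n_0}=k-1+u$ with $u\ge0$. Each summand lies in $[1,1+u]$, so $m'/n_0\le s(1+u)$. Consequently,
$$\frac{hY}{n_0}\ge s^2+\frac s{1+u}\ge s(s+1-u)=sk\ge k(k-1).\qquad∎$$

### B.3 Proof of Theorem 3

Condition on $\mathcal D$, so that $J$ is fixed. For $kn_0\le m<C_2J$, let $\tau_m$ be the sum of $1/s$ over the greedy iterations $s\le t$ that begin with an accurate leader and auxiliary total $m$.

By Lemma 4(b), a false selection at iteration $t$ requires the auxiliary total to be still below $C_2J$. In that case, by Lemma 4(a), all but $CJ$ of the first $t$ iterations contribute to some $\tau_m$. Therefore
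$$\bar b_t\ne b\quad\Longrightarrow\quad\sum_m\tau_m\ge L-1-\log(CJ).\tag{11}$$

By Lemma 5, an iteration $s$ with an accurate leader and total $m$ is greedy with probability at most $e^{-r_m/s}$. Start at the time when the total reaches $m$, and consider the exponential of $r_m$ times the accumulated part of $\tau_m$, set to zero when the total leaves $m$. This is a nonnegative supermartingale. By the maximal inequality, given the earlier history, $\tau_m$ is stochastically dominated by an exponential variable of rate $r_m$.

Fix $\gamma\in(0,1/2)$ and let $\vartheta=(1-2\gamma)\kappa_-/J$. For $m<C_2J$, we have $r_m\ge c_0m/J$ for a constant $c_0>0$. Choose a constant $m_0\ge2\kappa_-/c_0$.

- For $m>m_0$, we have $\vartheta/r_m\le\kappa_-/(c_0m)\le1/2$.
- For $m\le m_0$ and large $t$, we have $r_m\ge(1-\gamma)\kappa_-/J$, because $J\ge L^{1/4}$.

Successive conditioning gives
$$\mathbb E\big[e^{\vartheta\sum_m\tau_m}\mid\mathcal D\big]\le\prod_m\Big(1-\frac\vartheta{r_m}\Big)^{-1}\le\gamma^{-m_0}\exp\Big\{\sum_{m<C_2J}\frac{2\kappa_-}{c_0m}\Big\}\le CJ^C.$$
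Now use (11), Markov's inequality and $\kappa_-L/J\ge2\sqrt{\kappa_-L}-J$. We obtain
$$\mathrm{PFS}_t\le C\,\mathbb E\big[J^Ce^{-(1-2\gamma)\kappa_-L/J}\big]\le Ce^{-2(1-2\gamma)\sqrt{\kappa_-L}}\ \mathbb E\big[J^Ce^{(1-2\gamma)J}\big].$$
By (9) and independence, the last expectation is $e^{O(L^{1/4})}$. Letting $\gamma\downarrow0$ proves the bound on the PFS. The bound on the EOC follows from $\mathrm{EOC}_t\le C\,\mathrm{PFS}_t$.

A non-best design is sampled only in an OCBA step or when the leader is wrong. By Lemma 4(b), the expected number of OCBA steps up to iteration $t$ is at most $C\,\mathbb EJ+CL\le CL$. Hence
$$\mathrm{CR}_t\le CL+C\sum_{s<t}\mathrm{PFS}_s.$$
Splitting the sum at $s=te^{-L^{3/4}}$ gives the bound on $\mathrm{CR}_t/t$.

For a common variance, $\kappa_-=\kappa_+=k(k-1)n_0$, and Theorem 2 supplies the matching lower bounds. ∎
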